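\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\mmse}{\mathrm{mmse}}

\title{Stability of Rate-Distortion-Classification Encoders:\\ When a Short Patch Makes a Frozen Encoder Reusable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Nguyen and Bose \cite{NNB} ask when one frozen encoder can serve many distortion and classification objectives. Universality theorems exhibit a particular encoder that does, whereas the encoder frozen in practice is whichever one training produced. We study arbitrary block encoders of an i.i.d.\ source whose weighted sum of rate, distortion and classification losses is within $\Delta$ nats of the optimum. Retraining the decoder can fail completely even when $\Delta$ is bounded. We prove that for one or two labels, if no subset of the label weights sums to the weight of the rate, a task-independent patch of $O(\Delta)$ nats brings the posterior of the block within relative entropy $O(\Delta)$ of a product measure. The constants depend on neither the source nor the blocklength. Further labels may be added if each is noisy or is weighted more than the rate. For finite alphabets and any number of labels, we give a necessary and sufficient single-letter condition for the qualitative form of this statement: the only obstruction is a repetition code of length two. In its absence, every nearly optimal encoder, once patched, approximately simulates an optimal test channel. If our linear bound applies and that channel is nondegenerate, the patched encoder is within $O(\Delta)$ of optimal for all objectives that the channel optimizes. One consequence is a linear, dimension-free stability theorem for Mrs.\ Gerber's lemma.
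\end{abstract}

%======================================================================
\section{Introduction}
Rate-distortion theory judges a compressed description by the fidelity of one reconstruction. Learned compression has added further criteria, first perceptual quality \cite{BM} and then the conditional entropy of a class label \cite{Wang}. Since an encoder for each combination of criteria is expensive, Zhang et al.\ \cite{ZQCK} proposed universal representations, in which a single encoder feeds many decoders.

Nguyen, Nguyen and Bose \cite{NNB} carried this idea to the rate-distortion-classification (RDC) setting. For a scalar Gaussian source and label, a jointly Gaussian representation serves all constraints achievable at its rate. For general sources they study the loss from reusing an encoder, and their experiments freeze an encoder trained for low classification loss and retrain only the decoder.

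A step is missing between such theorems and such experiments. The theorems concern a chosen test channel acting on one letter. Training returns a map on a high-dimensional block, of which we know only that its objective is nearly optimal. \emph{Does every nearly optimal encoder inherit the universality of the optimal test channel?}

If only the decoder may change, the answer is no. Multiplying the whole Gaussian representation by one hidden random sign costs at most one bit of classification loss for the entire block, and it leaves the representation useless for mean squared error. This defect is cured by appending one bit. The real question is whether all defects are this cheap, or whether a nearly optimal encoder can hide its information in correlations that take many bits to undo.

We answer it for i.i.d.\ sources. Let $\Delta$ be the total excess of the encoder's objective, and call extra information appended to its output a \emph{patch}.
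\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, gives a patch of $O(\Delta)$ nats after which the source letters are conditionally independent up to relative entropy $O(\Delta)$. It holds on arbitrary alphabets and at every blocklength. With one or two labels it requires only that no set of label weights sums to the weight of the rate, and this condition cannot be dropped. Any number of noisy or heavily weighted labels may be added.
\item For finite alphabets and any labels and weights, Theorem~\ref{thm:dich} determines exactly when a small excess per letter forces a small cost per letter for this decoupling.
\item For finite alphabets, Theorem~\ref{thm:univ} converts these results into universality. One patch, chosen before the new tasks are known, recovers an optimal test channel. The loss is $O(\Delta)$ when Theorem~\ref{thm:main} applies and that channel is nondegenerate.
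\end{itemize}
The patch is simple. Split the block at random into two halves, and resample each half from its conditional law given the encoder's output and the other half.

%======================================================================
\section{Related Work}
Universal RDC representations have also been studied for Bernoulli sources \cite{NNB2}. Other recent work treats rate-limited multitask representations \cite{SW} and the effect of an approximately sufficient statistic on the information bottleneck \cite{TB}. De Andrade and Baji\'c \cite{AB} observe experimentally that a representation learned for one task helps another task less than its information content suggests.

For additive distortion measures, good codes are known to resemble the optimal test channel with no patch \cite{WO,SC}. The block loss $H(S^n|M)$ is not additive. Its optimal \emph{value} still reduces to one letter \cite{WZ,WW}, and the same holds with several labels \cite{LCCV}. Geng and Nair \cite{GN} extract independence from exact equality in such reductions. Theorem~\ref{thm:main} can be read as a quantitative, source-independent form of their step. We know of no earlier dimension-free description of the near-optimizers for general sources.

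Mixtures obstruct naive stability of the entropy power inequality \cite{CFP}. Eldan, Lehec and Shenfeld \cite{ELS} proposed measuring Gaussian stability by the distance to mixtures of low entropy, and our notion of a patch follows their idea. The closest earlier result on product spaces is Austin's \cite{Austin}: a measure with small dual total correlation is a low-information mixture of measures that are close to products in transportation distance. Theorem~\ref{thm:cut} gives a two-sided, linear version in relative entropy. The two quantities it compares are variants of relaxed Wyner common information \cite{GS} and of neural complexity \cite{TSE}.

Two of our tools are borrowed. Conditional resampling is the copy construction of Zhang and Yeung \cite{ZY}. The comparison of a noisy channel with an erasure channel is due to Samorodnitsky \cite{Sam} and to Polyanskiy and Wu \cite{PW}.

%======================================================================
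\section{Rate-Distortion-Classification Representations}
Let $X\sim p$ be a source with labels $S_1,\dots,S_K$, all taking values in standard Borel spaces. Logarithms are natural. We observe $n$ independent copies, and for $A\subseteq[n]$ we write $X_A$ and $S_{k,A}$ for the corresponding letters and labels. An \emph{encoder} is a random variable $M$ with $I(X^n;M)<\infty$ that is conditionally independent of the labels given $X^n$. An encoder with $n=1$ is called a \emph{representation}.

\textbf{Distortion.} For a measurable $d\ge0$, let $d_i(M)=\inf_g\E\,d(X_i,g(M))$. The choice $d=0$ is allowed.

\textbf{Classification loss.} The least cross-entropy of a classifier that reads $M$ and predicts the $k$th label sequence is $H(S_k^n|M)=nH(S_k)-I(S_k^n;M)$. We work with the mutual information, so that continuous labels are covered.

\begin{definition}[Objective and Redundancy]
For weights $\beta_1,\dots,\beta_K>0$, the \emph{objective} of an encoder is
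\[
L(M)=I(X^n;M)-\sum_{k=1}^K\beta_kI(S_k^n;M)+\sum_{i=1}^nd_i(M).
\]
Let $L^*$ be its infimum over representations, which we assume finite. The \emph{redundancy} of $M$ is $\Delta(M)=L(M)-nL^*$, and $M$ is \emph{optimal} if $\Delta(M)=0$.
\end{definition}
The redundancy is nonnegative (Lemma~\ref{lem:tensor}). It is a total over the block and is not divided by $n$.

We measure the dependence among the letters of a sequence $Y^n$ by the conditional total correlation
\[
\TC(Y^n|M)=\E\,\KL\Big(P_{Y^n|M}\,\Big\|\,\prod_iP_{Y_i|M}\Big).
\]

\begin{definition}[Patch and Decoupling Cost]
A \emph{patch} is a random variable $W$ generated from $(X^n,M)$ with fresh randomness. Its \emph{size} is $I(X^n;W|M)$. The \emph{decoupling cost} of $M$ is
\[
\Xi(M)=\inf_W\big\{I(X^n;W|M)+\TC(X^n|M,W)\big\}.
\]
\end{definition}
Size has an operational meaning. By the strong functional representation lemma \cite{LE}, applied conditionally on $M$, a patch of size $b$ bits can be sent with shared randomness in at most $b+\log_2(b+1)+5$ bits on average.

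%======================================================================
\section{Gaussian Source Case}
We first illustrate the difficulty and the resampling idea in the model of \cite{NNB}. Let $X\sim\mathcal N(0,\sigma_X^2)$, and let $S$ be $X$ plus independent $\mathcal N(0,v)$ noise with $v>0$. The jointly Gaussian representation of rate $R$ attains the mean squared error and the classification loss
\[
D_R=\sigma_X^2e^{-2R},\qquad C_R=\tfrac12\log2\pi e(D_R+v),
\]
and each of these is the best possible at rate $R$.

\begin{proposition}[Reusing a Gaussian Classification Encoder]\label{prop:gauss}
Let $n\ge1$ and $R>0$.
\begin{enumerate}
\item[(a)] Some encoder has $I(X^n;M)\le nR$ and $h(S^n|M)\le nC_R+\log2$, although every decoder has mean squared error at least $\sigma_X^2$ per letter.
\item[(b)] If $I(X^n;M)=nR$ and $h(S^n|M)=nC_R+\varepsilon$, then a patch of size at most $3\varepsilon(D_R+v)/\min\{D_R,v\}$ permits mean squared error at most $D_R$ per letter.
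\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:gauss}. \end{proof}

This warm-up relies on rotations and on Gaussian entropy inequalities. Neither is available for a general source.

%======================================================================
\section{Stability for a General Source}
We begin by identifying the decoupling cost up to a constant factor. Let $A$ be a uniformly random subset of $[n]$, let $B$ be its complement, and define the \emph{cut information}
\[
J(M)=\E_A\,I(X_A;X_B|M).
\]

\begin{theorem}[Decoupling Cost and Cut Information]\label{thm:cut}
For any pair $(X^n,M)$ with $\TC(X^n|M)<\infty$, whether or not $X^n$ is i.i.d.,
\[
J(M)\le\Xi(M)\le5J(M).
\]
More precisely, some patch satisfies $I(X^n;W|M)\le2J(M)$ and $\TC(X^n|M,W)\le3J(M)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:cut}. \end{proof}

For finite alphabets and constant $M$, the information across any cut is at most the dual total correlation $\mathrm{DTC}=H(X^n)-\sum_iH(X_i|X_{[n]\setminus i})$. Theorem~\ref{thm:cut} and Marton's transportation inequality therefore give a mixture of information at most $2\,\mathrm{DTC}$ whose components are, on average, within normalized transportation distance $O((\mathrm{DTC}/n)^{1/2})$ of products. The alphabet-free bound in \cite[Theorem A]{Austin} has information $\mathrm{DTC}$ and exponent $1/3$.

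Next we bound the cut information by the redundancy. Call a label $S$ \emph{$\eta$-noisy} if $I(U;S)\le\eta I(U;X)$ for every joint law of $(U,X)$, with $S$ drawn from $p_{S|X}$. For example, a label that is replaced by an independent value with probability $1-\eta$ is $\eta$-noisy.

\begin{definition}[Admissible Objective]\label{def:adm}
An objective is \emph{admissible} if its labels can be divided into three classes, any of which may be empty. \emph{Heavy} labels have $\beta_k>1$. \emph{Noisy} labels are $\eta$-noisy for a common $\eta<1$. The remaining \emph{light} labels have total weight $w$, and either
\begin{enumerate}
\item[(i)] $w<1$, or
\item[(ii)] there are exactly two of them, say $S_1$ and $S_2$, and $\max\{\beta_1,\beta_2\}<1<w$.
\end{enumerate}
\end{definition}
For $K\le2$, every objective in which no set of weights sums to $1$ is admissible, with no noisy labels.

\begin{theorem}[Dimension-Free Stability for a General Source]\label{thm:main}
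For an admissible objective, every encoder of every blocklength satisfies $J(M)\le\kappa\Delta(M)$. It therefore has a patch with
\[
I(X^n;W|M)\le2\kappa\,\Delta(M),\qquad \TC(X^n|M,W)\le3\kappa\,\Delta(M).
\]
In cases (i) and (ii) of Definition~\ref{def:adm}, respectively,
\[
\kappa=\frac{\kappa_0}{1-w}\qquad\text{and}\qquad
\kappa=\kappa_0+\frac{w\kappa_0+\beta_1^{-1}+\beta_2^{-1}}{(w-1)(1-\max\{\beta_1,\beta_2\})}.
\]
Here $\kappa_0=1+\sum_{k\ \mathrm{heavy}}\frac{\beta_k}{\beta_k-1}+\frac2{1-\eta}$, and the last term is omitted if there are no noisy labels.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The theorem assumes nothing about the optimal representations, which need not be unique or even exist. Heavy and light labels may be deterministic functions of the source. The following examples show the limits of the statement.

\begin{proposition}[Sharpness and Exceptional Weights]\label{prop:sharp}
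Let $d=0$ and let $n$ be even.
\begin{enumerate}
\item[(a)] Let $K=1$, let $S_1=X$ be a fair bit, and let $\beta_1\ne1$. For each integer $1\le m\le n/2$, some encoder has $\Delta(M)=|\beta_1-1|\,m\log2$ and $\Xi(M)\ge\Delta(M)/(2|\beta_1-1|)$.
\item[(b)] If some set of weights sums to $1$, then for some finite source and labels an optimal encoder has $\Xi(M)\ge\frac n4\log2$.
\item[(c)] The conclusion of (b) also holds for three labels of weight $2/3$, although no set of these weights sums to $1$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

Part (c), a relative of the K\"orner--Marton construction \cite{KM}, shows that new failures appear with three labels. We can still classify all failures in the \emph{finite case}. By this we mean that the source, label and reconstruction alphabets are finite, $d$ is finite, and every source and label value has positive probability.

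\begin{definition}[Repetition Pair]
A \emph{repetition pair} consists of a finite-valued optimal representation $U$ and a function $V$ of $(U,X)$ with $H(V|U)>0$ such that:
\begin{itemize}
\item $(U,V)$ is also optimal and has the same distortion as $U$;
\item for each $u$ and $k$, any two of the laws $P_{S_k|U=u,V=v}$ are equal or have disjoint supports.
\end{itemize}
\end{definition}

\begin{theorem}[Characterization of Stability]\label{thm:dich}
In the finite case, for any labels and weights, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $\delta>0$ such that, at every blocklength, $\Delta(M)\le\delta n$ implies $\Xi(M)\le\varepsilon n$.
\item[(b)] Every optimal encoder of blocklength two has $I(X_1;X_2|M)=0$.
\item[(c)] There is no repetition pair.
\end{enumerate}
If they fail, there are $c>0$ and optimal encoders with $\Xi(M)\ge cn$ for all even $n$.
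\end{theorem}
\begin{proof} See Appendix~\ref{app:dich}. \end{proof}

Thus, if long codes can hide a positive rate of information at a vanishing rate of redundancy, a code of length two already does so with no redundancy.

%======================================================================
\section{Universal Representations}
\subsection{Definitions}
This section treats the finite case. For a law $q$ on the source alphabet, let $q^{(k)}$ be the induced law of $S_k$, and put
\[
F(q)=\KL(q\|p)-\sum_k\beta_k\KL(q^{(k)}\|p^{(k)})+\min_{\hat x}\sum_xq(x)d(x,\hat x).
\]
A representation $Z$ has $L(Z)=\E F(P_{X|Z})$, so $L^*$ is the value at $p$ of the convex envelope of $F$. Since $p$ is an interior point, there is an affine function $\Lambda\le F$ with $\Lambda(p)=L^*$. Set $\ell=F-\Lambda\ge0$. Then $\Delta(Z)=\E\,\ell(P_{X|Z})$.

\begin{definition}[Nondegenerate Representation]
A finite-valued optimal representation $Z^*$ is \emph{nondegenerate} if its posteriors $p_z=P_{X|Z^*=z}$ have full support and, for some choice of $\Lambda$ and some $c>0$, we have $\ell(q)\ge c\min_z\|q-p_z\|^2$ for all $q$.
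\end{definition}

A \emph{new objective} $L'$ has the same source and its own finite labels, weights, reconstruction alphabet and distortion. We write $\Delta'$ for its redundancy. A representation that is optimal for a whole family of objectives is universal for that family. This is the Lagrangian form of zero rate penalty in \cite{ZQCK,NNB}.

\subsection{Main Results}
\begin{theorem}[Universality of Patched Encoders]\label{thm:univ}
Consider the finite case, and let $Q$ be an independent uniform index in $[n]$.
\begin{enumerate}
\item[(a)] Suppose there is no repetition pair. For every $\varepsilon>0$ there is $\delta>0$ with the following property at every blocklength. If $\Delta(M)\le\delta n$, there are a patch $W$ of size at most $\varepsilon n$, an optimal representation $Z^*$ and a randomized decoder $\phi$ such that $(X_Q,\phi(Q,M,W))$ is within total variation distance $\varepsilon$ of $(X,Z^*)$.
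\item[(b)] Suppose the objective is admissible and $Z^*$ is nondegenerate. There is a constant $c$, depending only on the source, its labels and $L$, such that every encoder has a patch $W$ and a function $\hat Z^n$ of $(M,W)$ with
\begin{equation}\label{eq:codeword}
I(X^n;W|M)+\E\,\KL\Big(P_{X^n|M,W}\,\Big\|\,\prod_ip_{\hat Z_i}\Big)\le c\,\Delta(M).
\end{equation}
With the same $W$ and $c$, we have $\Delta'(M,W)\le c\,\Delta(M)$ for every new objective for which $Z^*$ is optimal.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:univ}. \end{proof}

In part (a), any decoder designed for $Z^*$ can be run letter by letter on the patched encoder. Its average loss changes by at most $\varepsilon$, for all $[0,1]$-valued losses at once. Part (b) says that the patch exposes a codeword $\hat Z^n$ of the optimal test channel.

These results also give stability for two classical inequalities. Write $h_b$ for binary entropy, $a*b=a(1-b)+b(1-a)$, and $d_H$ for Hamming distance.

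\begin{corollary}[Mrs.\ Gerber's Lemma and Hypercontractivity]\label{cor}\leavevmode
\begin{enumerate}
\item[(a)] For $D,a\in(0,\frac12)$ there is $c=c(D,a)$ such that the following holds for all $n$. Let $Y^n$ be a binary vector with $H(Y^n)=nh_b(D)$, let $N^n$ be independent i.i.d.\ Bernoulli$(a)$ noise, and suppose
\[
H(Y^n\oplus N^n)\le nh_b(D*a)+\varepsilon.
\]
Then some binary vector $\hat Y^n$ has $I(Y^n;\hat Y^n)\le c\varepsilon$ and $\E\,d_H(Y^n,\hat Y^n)\le nD+c\varepsilon$.
\item[(b)] Let $X=(S_1,S_2)$ be finite-valued, let $\max\{\beta_1,\beta_2\}<1<\beta_1+\beta_2$, and suppose $\KL(q\|p)\ge\sum_k\beta_k\KL(q^{(k)}\|p^{(k)})$ for all $q$. If the law of $Y^n$ has deficit $\varepsilon$ in the corresponding inequality for $p^{\otimes n}$, then $I(Y^n;W)+\TC(Y^n|W)\le c\varepsilon$ for some $W$, where $c$ depends only on $\beta_1$ and $\beta_2$.
\end{enumerate}
\end{corollary}
\begin{proof} See Appendix~\ref{app:cor}. \end{proof}

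Mrs.\ Gerber's lemma \cite{WZ} states that $\varepsilon\ge0$ in (a). The inequality assumed in (b) is the entropic form of hypercontractivity \cite{LCCV}.

%======================================================================
\section{Conclusion}
A nearly optimal encoder need not be reusable as it stands. For i.i.d.\ sources and admissible objectives, the correlations that it hides can be removed at a cost proportional to its redundancy, whatever the blocklength. In the finite case, a repetition pair is the only obstruction to qualitative stability, and without one the patched encoder approximately inherits the universality of an optimal test channel.

Two questions remain. When the objective is not admissible and has no repetition pair, Theorem~\ref{thm:dich} gives no explicit rate. Our patch also requires sampling from the encoder's posterior, and we do not address the computational cost of doing so.

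%======================================================================
%======================================================================
\appendix
\section{Theoretical Results}
\subsection{Preliminaries}
\textbf{Copies.} A \emph{copy of $Y$ over $O$} is a variable $Y'$ drawn from $P_{Y|O}$ with fresh randomness. Thus $(O,Y')$ has the law of $(O,Y)$, and given $O$ the copy is independent of all earlier variables. Let $Y_1'$ be a copy of $Y_1$ over $(M,Y_2)$, and let $Y_2'$ be a copy of $Y_2$ over $(M,Y_1)$. They are independent given $(M,Y_1,Y_2)$, so
\begin{equation}\label{eq:copies}
I(Y_1,Y_2;Y_1',Y_2'|M)\le I(Y_2;Y_1'|M)+I(Y_1;Y_2'|M)=2I(Y_1;Y_2|M).
\end{equation}

\textbf{Random subsets.} Let $\xi_1,\dots,\xi_n$ be i.i.d.\ uniform on $[0,1]$ and independent of everything else. Put $T_t=\{i:\xi_i\le t\}$. Information quantities involving these sets are computed for fixed $\xi$ and then averaged. Define the nondecreasing polynomials
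\begin{gather*}
g(t)=\sum_i\E\,I(X_i;X_{T_t\setminus i}|M),\\
a_k(t)=\sum_i\E\,I(S_{k,i};X_{T_t\setminus i}|M),\qquad
b_k(t)=\sum_i\E\,I(S_{k,i};S_{k,T_t\setminus i}|M).
\end{gather*}
They are finite when $\TC(X^n|M)$ is finite. This holds for encoders, since then $\TC(X^n|M)=I(X^n;M)-\sum_iI(X_i;M)$.

The chain rule, in the order of increasing $\xi_i$, gives $\E\,\TC(X_{T_t}|M)=\int_0^tg$. For complementary sets $A$ and $B$ we have $I(X_A;X_B|M)=\TC(X^n|M)-\TC(X_A|M)-\TC(X_B|M)$. The same identities hold for each label sequence. Hence
\begin{equation}\label{eq:area}
J(M)=\int_{1/2}^1g-\int_0^{1/2}g,\qquad
\E_A\,I(S_{k,A};S_{k,B}|M)=\int_{1/2}^1b_k-\int_0^{1/2}b_k.
\end{equation}

\begin{lemma}\label{lem:tensor}
Every encoder satisfies $a_k\ge b_k$ and $\Delta(M)\ge\sum_k\beta_k\int_0^1(a_k-b_k)\ge0$.
\end{lemma}
\begin{proof}
The first claim is data processing. Let $P_i=\{j:\xi_j<\xi_i\}$. Since the letters are independent, the chain rule gives
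\begin{align*}
\Delta(M)={}&\sum_i\Big[I(X_i;M,X_{P_i})-\sum_k\beta_kI(S_{k,i};M,X_{P_i})+d_i(M)-L^*\Big]\\
&+\sum_k\beta_k\sum_i\big[I(S_{k,i};X_{P_i}|M)-I(S_{k,i};S_{k,P_i}|M)\big].
\end{align*}
The pair $(M,X_{P_i})$ is a representation of $X_i$ with distortion at most $d_i(M)$, so each bracket in the first line is nonnegative. Now average over $\xi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
(a) Let $Z^n$ consist of $n$ centered Gaussian representations of rate $R$, and let $M=\pm Z^n$ with one independent fair sign. Data processing gives $I(X^n;M)\le nR$. Revealing the sign lowers $h(S^n|M)$ by at most $\log2$. By symmetry, $\E[X^n|M]=0$.

(b) Write $D=D_R$ and $X=X^n$. Let $G_t\sim\mathcal N(0,tI_n)$ be independent of $(X,M)$, and put
\[
\nu(t)=\frac1{2\pi e}\exp\Big(\frac2nh(X+G_t|M)\Big).
\]
Then $\nu(0)=D$ and $\nu(v)=(D+v)e^{2\varepsilon/n}$. We use three facts: $\nu(t)-t$ is nondecreasing \cite{Stam}; $\nu$ is concave \cite{Costa}; and
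\[
\mmse(X|M,X+G_t)\le nt-nt^2/\nu(t).
\]
The third combines Stam's inequality \cite{Stam} with the identity between minimum mean squared error and Fisher information \cite{Rioul}. These facts are usually stated for constant $M$. They extend to general $M$ because $\nu$ is the geometric mean of the conditional entropy powers, and the geometric mean is increasing, concave, superadditive and at least the harmonic mean.

Use the first fact if $v\ge D$ and the second if $v<D$. With $\gamma=(D+v)/(2\min\{D,v\})\ge1$, both cases give
\[
\frac{\nu(D)}{2D}\le1+\gamma(e^{2\varepsilon/n}-1)\le e^{2\gamma\varepsilon/n}.
\]
So $\varepsilon'=\frac n2\log\frac{\nu(D)}{2D}$ satisfies $0\le\varepsilon'\le\gamma\varepsilon$.

Let $G=G_D$ and $Y_\pm=X\pm G$. Since $h(Y_+,Y_-|M)=h(X|M)+h(G)+n\log2$, we have $I(Y_+;Y_-|M)=2\varepsilon'$. Let $W$ be the pair of copies of $Y_+$ and $Y_-$ in \eqref{eq:copies}. As $X$ and $G$ are independent given $M$,
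\[
I(X;W|M)+I(G;W|M)\le4\varepsilon'.
\]
From $Y_\pm=2X-Y_\mp$ and the third fact,
\[
\mmse(Y_\pm|M,W)\le\mmse(Y_\pm|M,Y_\mp)\le4nD\big(1-\tfrac12e^{-2\varepsilon'/n}\big)\le2nD+4D\varepsilon'.
\]
The parallelogram law gives $\mmse(X|M,W)+\mmse(G|M,W)\le2nD+4D\varepsilon'$. The Gaussian distortion-rate bound gives $\mmse(G|M,W)\ge nD-2D\,I(G;W|M)$. Hence $D'=\mmse(X|M,W)/n$ satisfies
\[
\tfrac n2\log(D'/D)\le2\varepsilon'+I(G;W|M).
\]
If $D'>D$, also append $X-\E[X|M,W]$ plus white Gaussian noise of variance $DD'/(D'-D)$. This costs at most $\frac n2\log(D'/D)$, and linear estimation then has error $D$ per letter. The total size is at most $6\varepsilon'\le6\gamma\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:cut}}\label{app:cut}
For every patch and every cut,
\[
I(X_A;X_B|M)\le I(X_A;W|M)+I(X_A;X_B|M,W)\le I(X^n;W|M)+\TC(X^n|M,W).
\]
This proves $J(M)\le\Xi(M)$.

For the upper bound, draw $A$ uniformly. Let $X_A'$ be a copy of $X_A$ over $(M,X_B)$, let $X_B'$ be a copy of $X_B$ over $(M,X_A)$, and set $W=(A,X_A',X_B')$. By \eqref{eq:copies}, $I(X^n;W|M)\le2J(M)$.

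For $i\in A$, the triple $(M,X_i,X_B')$ has the law of $(M,X_i,X_B)$, and symmetrically for $i\in B$. The side of the cut that does not contain $i$ is a uniform subset of $[n]\setminus i$. Hence $\sum_iI(X_i;W|M)\ge g(\frac12)$, and
\begin{align*}
\TC(X^n|M,W)&=\TC(X^n|M)+I(X^n;W|M)-\sum_iI(X_i;W|M)\\
&\le\int_0^1g+2J(M)-g(\tfrac12).
\end{align*}
Since $g$ is nondecreasing, $g(\frac12)\ge2\int_0^{1/2}g$. By \eqref{eq:area} the last line is at most $3J(M)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $\Delta=\Delta(M)$, which we may assume finite.

\textbf{Step 1: inequalities for a fixed cut.} Fix complementary sets $A,B$, and put
\[
J_A=I(X_A;X_B|M),\qquad c_k=I(S_{k,A};S_{k,B}|M)\le J_A.
\]
For $O$ equal to a constant, to $X_B$ or to some $S_{k,B}$, define
\[
u_A(O)=I(X_A;M,O)-\sum_j\beta_jI(S_{j,A};M,O)+\sum_{i\in A}d_i(M)-|A|L^*.
\]
Write $u_A$ when $O$ is constant, and define $u_B(\cdot)$ symmetrically. The pair $(M,O)$ is an encoder of the block $X_A$, so all these quantities are nonnegative by Lemma~\ref{lem:tensor}. The chain rule gives two expansions:
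\begin{align}
\Delta&=u_A+u_B+J_A-\sum_k\beta_kc_k,\label{eq:exp1}\\
\Delta&=u_A+u_B(X_A)+\sum_k\beta_k\big[I(X_A;S_{k,B}|M)-c_k\big].\label{eq:exp2}
\end{align}
From \eqref{eq:exp1},
\begin{equation}\label{eq:J}
J_A\le\Delta+\sum_k\beta_kc_k.
\end{equation}
Next, expand the inequality $u_A(S_{k,B})\ge0$ as
\[
u_A+I(X_A;S_{k,B}|M)-\sum_j\beta_jI(S_{j,A};S_{k,B}|M)\ge0.
\]
Every term of \eqref{eq:exp2} is nonnegative, so $u_A+I(X_A;S_{k,B}|M)-c_k\le\Delta/\min\{1,\beta_k\}$. Therefore
\begin{equation}\label{eq:key}
(\beta_k-1)c_k+\sum_{j\ne k}\beta_jI(S_{j,A};S_{k,B}|M)\le\frac{\Delta}{\min\{1,\beta_k\}}.
\end{equation}
The same holds with $A$ and $B$ exchanged.

\textbf{Step 2: heavy labels.} If $\beta_k>1$, then \eqref{eq:key} gives $\beta_kc_k\le\beta_k\Delta/(\beta_k-1)$.

\textbf{Step 3: noisy labels.} Let $S_k$ be $\eta$-noisy and let $j\ne i$. Let $O$ consist of letters and labels with indices outside $\{i,j\}$. Conditioning on $(M,O)$ does not change the channel from $X_j$ to $S_{k,j}$, so $I(S_{k,i};S_{k,j}|M,O)\le\eta I(S_{k,i};X_j|M,O)$. Equivalently,
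\[
I(S_{k,i};O,S_{k,j}|M)\le(1-\eta)I(S_{k,i};O|M)+\eta I(S_{k,i};O,X_j|M).
\]
Applying this to each $j\in T_t\setminus i$ in turn gives $b_k(t)\le a_k(\eta t)$. Put $G_k=\int_0^1(a_k-b_k)$. Then
\[
G_k\ge\int_0^1\big[a_k(t)-a_k(\eta t)\big]dt\ge(1-\eta)\Big[\int_{1/2}^1a_k-\int_0^{1/2}a_k\Big].
\]
The second inequality holds for every nondecreasing function. It suffices to check it for a unit step at $s\in(0,1)$, where it reads $\min\{1,s/\eta\}-s\ge(1-\eta)\min\{s,1-s\}$. By \eqref{eq:area} and $b_k\le a_k$,
\[
\E_A\,c_k\le\int_{1/2}^1a_k-\int_0^{1/2}a_k+G_k\le\frac{2G_k}{1-\eta}.
\]
Lemma~\ref{lem:tensor} now gives $\sum_{k\ \mathrm{noisy}}\beta_k\E_A\,c_k\le2\Delta/(1-\eta)$.

\textbf{Step 4: light labels.} Put $r=J_A-\sum_{k\ \mathrm{light}}\beta_kc_k$. By \eqref{eq:J} and Steps 2 and 3,
\[
\E_A\,r\le\kappa_0\Delta.
\]
In case (i) we have $r\ge(1-w)J_A$, and the claim follows.

In case (ii), put
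\[
x=I(S_{2,A};S_{1,B}|M),\qquad y=(1-\beta_1)c_1+(1-\beta_2)c_2.
\]
Add \eqref{eq:key} for $k=1$ to its exchanged version for $k=2$. This gives
\begin{equation}\label{eq:upperx}
wx\le y+(\beta_1^{-1}+\beta_2^{-1})\Delta.
\end{equation}
In the other direction, the chain rule and data processing give
\begin{align*}
J_A&=I(X_A;S_{1,B}|M)+I(X_A;X_B|M,S_{1,B})\\
&\ge c_1+I(S_{2,A};X_B|M,S_{1,B})\\
&=c_1+I(S_{2,A};X_B|M)-x\ \ge\ c_1+c_2-x.
\end{align*}
Thus $x\ge y-r$. Substituting in \eqref{eq:upperx},
\[
(w-1)y\le wr+(\beta_1^{-1}+\beta_2^{-1})\Delta.
\]
Finally, $J_A=r+\beta_1c_1+\beta_2c_2\le r+y/(1-\max\{\beta_1,\beta_2\})$. Averaging over $A$ gives $J(M)\le\kappa\Delta$, and Theorem~\ref{thm:cut} supplies the patch. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
We use $\Xi\ge J$ and the fact that a random cut separates two given indices with probability $\frac12$.

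(a) Here $L(M)=(1-\beta_1)I(X^n;M)$. Let $M$ reveal $X_{2j-1}\oplus X_{2j}$ for $j\le m$. If $\beta_1>1$, let it also reveal the last $n-2m$ letters. In both cases $\Delta(M)=|\beta_1-1|m\log2$ and $J(M)=\frac m2\log2$.

(b) Let $X$ be a fair bit. Let $S_k=X$ on a set of labels of total weight $1$, and let the other labels be constant. Then $L$ vanishes identically. The encoder that reveals all $n/2$ sums $X_{2j-1}\oplus X_{2j}$ has $J(M)=\frac n4\log2$.

(c) Let $X=(S_1,S_2)$ be uniform on $\mathbb F_2^2$, and let $S_3=S_1\oplus S_2$. Any two labels determine $X$, so
\[
L(Z)=\tfrac23\sum_kH(S_k|Z)-H(X|Z)\ge0
\]
and $L^*=0$. The encoder that reveals all sums $X_{2j-1}\oplus X_{2j}$ has $I(X^n;M)=n\log2$ and $I(S_k^n;M)=\frac n2\log2$. It is optimal, and $J(M)=\frac n2\log2$. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}\label{app:dich}
We extend the function $\ell$ of Section 6.1 to blocks. On one letter it has the form $\ell(q)=\sum_k\beta_kH(q^{(k)})-H(q)+\psi(q)$. Here $\psi$ is the minimal distortion under $q$ plus an affine function, so it is concave and continuous. For a block $Y$ of source letters with an arbitrary law, let $S_k(Y)$ be its label sequence, generated letter by letter, and set
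\[
\ell(Y)=\sum_k\beta_kH(S_k(Y))-H(Y)+\sum_i\psi(P_{Y_i}).
\]
We also write $\ell(\mu)$ when $Y\sim\mu$, and $\ell(Y|O)=\E\,\ell(P_{Y|O})$. Then $\Delta(M)=\ell(X^n|M)$. For two blocks $Y$ and $\tilde Y$, the chain rule gives
\begin{align}
\ell(Y,\tilde Y)={}&\ell(Y)+\ell(\tilde Y|Y)+\sum_k\beta_kI\big(S_k(\tilde Y);Y\,\big|\,S_k(Y)\big)\nonumber\\
&+\sum_i\big[\psi(P_{\tilde Y_i})-\E\,\psi(P_{\tilde Y_i|Y})\big].\label{eq:chain}
\end{align}
By induction on the length, $\ell\ge0$, so all four terms are nonnegative. If $\tilde Y^{(1)},\dots,\tilde Y^{(m)}$ are independent copies of $\tilde Y$ over $Y$, then
\begin{equation}\label{eq:glue}
\ell\big(Y,\tilde Y^{(1)},\dots,\tilde Y^{(m)}\big)\le m\,\ell(Y,\tilde Y)-(m-1)\ell(Y)\le m\,\ell(Y,\tilde Y).
\end{equation}
Indeed, in the first inequality the source entropies and the $\psi$ terms agree on the two sides, and the label entropies are subadditive given $S_k(Y)$.

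\textbf{(a) implies (b), and the last assertion.} Suppose an optimal encoder $M$ of blocklength two has $I(X_1;X_2|M)>0$. Using it independently on $n/2$ pairs gives an optimal encoder with cut information $\frac n4I(X_1;X_2|M)$. By Theorem~\ref{thm:cut} its decoupling cost is at least as large, so (a) fails.

\textbf{(b) implies (c).} Let $(U,V)$ be a repetition pair, and fix $u$ with $H(V|U=u)>0$. For the values $v$ with $\pi_v=P(V=v|U=u)>0$, let $q_v=P_{X|U=u,V=v}$. Put
\[
\bar q=\sum_v\pi_vq_v,\qquad \mu=\sum_v\pi_v\,q_v\otimes q_v.
\]
The laws $q_v^{(k)}$ are equal or have disjoint supports, so one label value identifies which of these laws it came from. Under $\mu$, the pair of $k$th labels therefore has entropy $H(\bar q^{(k)})+\sum_v\pi_vH(q_v^{(k)})$. The same formula holds for the source letters, since the $q_v$ have disjoint supports. The distortion condition gives $\psi(\bar q)=\sum_v\pi_v\psi(q_v)$. Hence
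\[
\ell(\mu)=\ell(\bar q)+\sum_v\pi_v\ell(q_v)=0.
\]
Apply $(U,V)$ independently to two letters. If $U_1=U_2=u$ and $V_1=V_2=v$, output a special symbol with probability $\min_{v'}\pi_{v'}/\pi_v$. In all other cases output $(U_1,V_1,U_2,V_2)$. The posterior given the special symbol is $\mu$, which is not a product. Every other posterior is a product of two zeros of $\ell$. This encoder is optimal and violates (b).

\textbf{(c) implies (a).} Suppose (a) fails. We first find a nonproduct zero of $\ell$ on two letters, and then turn it into a repetition pair.

\emph{Step 1: two letters.} By Theorem~\ref{thm:cut}, there is a sequence of encoders with $\Delta/n\to0$ and $J/n$ bounded away from zero. The functions $g/n$ are nondecreasing and bounded by $H(X)$. By Helly's theorem we may assume that they converge pointwise to a function $\bar g$. By \eqref{eq:area}, $\bar g$ is not constant on $(0,1)$. Choose continuity points $0<s<t<1$ with $\bar g(s)<\bar g(t)$. Along the sequence, choose $\alpha>0$ with $\alpha\to0$ and $\Delta/(\alpha n)\to0$.

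In this step let
\[
B=T_t\setminus T_s,\qquad A=T_{t+\alpha}\setminus T_t,\qquad O=(\xi,M,X_{T_s}),
\]
and let $X_A'$ be a copy of $X_A$ over $(O,X_B)$. For $i\in A$, let $O_i$ consist of $O$, the index $i$, and the pairs $(X_j,X_j')$ with $j\in A$ and $j<i$. Draw an independent uniform index $Q$ and condition on the event $Q\in A$, which has probability $\alpha$. A mean under this conditioning equals $(\alpha n)^{-1}\E\sum_{i\in A}$ of the corresponding terms.

Let $\mu$ be the conditional law of $(X_Q,X_Q')$ given $O_Q$. Its first marginal has mean $p$. By \eqref{eq:chain} and \eqref{eq:glue},
\begin{equation}\label{eq:small}
\E\,\ell(\mu)\le\frac{\ell(X_A,X_A'|O)}{\alpha n}\le\frac{2\,\ell(X_A,X_B|O)}{\alpha n}\le\frac{2\Delta}{\alpha n}\longrightarrow0.
\end{equation}
Given $(O_Q,X_B)$, the pair $(X_Q,X_Q')$ has a product law $\tilde q\otimes\tilde q'$. Let $q$ be the law of $X_Q$ given $(Q,O,X_B)$. The chain rule in the order of $\xi$ gives
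\begin{equation}\label{eq:same}
\E\,\KL(\tilde q\|q)=\E\,\KL(\tilde q'\|q)=\frac{\TC(X_A|O,X_B)}{\alpha n}=\frac1{\alpha n}\int_t^{t+\alpha}\big[g(\tau)-g(t)\big]d\tau\longrightarrow0.
\end{equation}
Since $(T_s,A)$ has the law of $(T_s,T_{s+\alpha}\setminus T_s)$, it also gives
\begin{align}
\E H(\mu)-\E H(\tilde q\otimes\tilde q')&=\frac{I(X_A,X_A';X_B|O)}{\alpha n}\ge\frac{I(X_A;X_B|O)}{\alpha n}\nonumber\\
&=\frac1{\alpha n}\Big[\int_t^{t+\alpha}g-\int_s^{s+\alpha}g\Big]\longrightarrow\bar g(t)-\bar g(s)>0.\label{eq:big}
\end{align}

Pass to a subsequence along which the random law $\mu$ converges in distribution. Suppose that the limit is almost surely a product. By \eqref{eq:same} and Pinsker's inequality, $\mu-\E[q\otimes q\,|\,O_Q]\to0$ in mean. Comparing the diagonal of $\mu$ with that of the product of its marginals shows that $\mathrm{Var}(q(x)|O_Q)\to0$ in mean for each $x$. Then $\mu-\tilde q\otimes\tilde q'\to0$ in mean, which contradicts \eqref{eq:big}.

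The limit is therefore not a product with positive probability. By \eqref{eq:small} it is almost surely a zero of $\ell$, and its first marginal has mean $p$. Apply Carath\'eodory's theorem to the vector formed by its first marginal and its mutual information. We obtain finite-valued variables $(U,X,Y)$ with
\[
X\sim p,\qquad \ell(X,Y|U)=0,\qquad I(X;Y|U)>0.
\]

\emph{Step 2: the repetition pair.} Write $S_k=S_k(X)$. By \eqref{eq:chain}, $U$ is an optimal representation of $X$ and $I(S_k(Y);X|U,S_k)=0$. Define the finite-valued variables
\[
V=P_{Y|U,X},\qquad V_k=P_{S_k(Y)|U,X}.
\]
Then $V$ is a function of $(U,X)$ with $H(V|U)>0$, and $V_k$ is a function of $V$. By the conditional independence just noted, $V_k$ is also a function of $(U,S_k)$.

Let $Y^m$ consist of $m$ independent copies of $Y$ over $(U,X)$. By \eqref{eq:glue}, $\ell(Y^m,X|U)=0$. Applying \eqref{eq:chain} with $Y^m$ as the first block gives
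\begin{gather*}
\ell(X|U,Y^m)=0,\qquad \E\,\psi(P_{X|U,Y^m})=\E\,\psi(P_{X|U}),\\
H(S_k|U,Y^m)=H(S_k|U,S_k(Y^m)).
\end{gather*}
Given $(U,X,S_k)$, the letters of $Y^m$ are i.i.d.\ with law $V$, and their labels are i.i.d.\ with law $V_k$. As $m\to\infty$, the law of large numbers therefore replaces $Y^m$ by $V$ and $S_k(Y^m)$ by $V_k$ in these identities.

The first two limits say that $(U,V)$ is optimal and has the same distortion as $U$. The third says that $P_{S_k|U,V}$ depends only on $(U,V_k)$. Fix $u$. Two values of $V$ with the same $V_k$ then give the same law of $S_k$. Two values with different $V_k$ give disjoint supports, because $V_k$ is a function of $(U,S_k)$. So $(U,V)$ is a repetition pair. \qed

\subsection{Proof of Theorem~\ref{thm:univ}}\label{app:univ}
For a patch $W$, let $\iota=I(X^n;W|M)$ and $\tau=\TC(X^n|M,W)$. Let $q_i=P_{X_i|M,W}$, and view $Z=(Q,M,W)$ as a representation of $X_Q$. For any objective,
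\begin{equation}\label{eq:letter}
L(M,W)=nL(Z)+\tau-\sum_k\beta_k\TC(S_k^n|M,W).
\end{equation}
We have $L(M,W)\le L(M)+\iota$, and data processing gives $\TC(S_k^n|M,W)\le\tau$. Hence
\begin{equation}\label{eq:single}
\sum_i\E\,\ell(q_i)=n\Delta(Z)\le\Delta(M)+\iota+\tau\sum_k\beta_k.
\end{equation}

(a) It suffices to show that every sequence of encoders with $\Delta/n\to0$ has a subsequence along which the conclusion holds with $\varepsilon\to0$. By Theorem~\ref{thm:dich}, choose patches with $(\iota+\tau)/n\to0$. Then $\E\,\ell(q_Q)\to0$ by \eqref{eq:single}. Along a subsequence, $q_Q$ converges in distribution to a random law $q^*$ with mean $p$ and $\ell(q^*)=0$. Drawing $X\sim q^*$ makes $Z^*=q^*$ an optimal representation.

Couple $q_Q$ and $q^*$ so that $\E\|q_Q-q^*\|_1\to0$. Let $\phi$ draw $q^*$ from its conditional law given $q_Q$. The total variation distance in the statement is then at most $\frac12\E\|q_Q-q^*\|_1$.

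(b) Take the patch of Theorem~\ref{thm:main}, and let $\hat Z_i$ minimize $\KL(q_i\|p_z)$ over $z$. Each $p_z$ has full support, so nondegeneracy gives a constant $\gamma$ with $\min_z\KL(q\|p_z)\le\gamma\ell(q)$ for all $q$. Therefore
\begin{equation}\label{eq:split}
\E\,\KL\Big(P_{X^n|M,W}\,\Big\|\,\prod_ip_{\hat Z_i}\Big)=\tau+\sum_i\E\min_z\KL(q_i\|p_z)\le\tau+\gamma\sum_i\E\,\ell(q_i).
\end{equation}
Together with \eqref{eq:single} and Theorem~\ref{thm:main}, this proves \eqref{eq:codeword}.

Let $L'$ be a new objective for which $Z^*$ is optimal, and let $\ell'\ge0$ be its function from Section 6.1. Then $\ell'(p_z)=0$ for every $z$. The function $\ell'(q)-\KL(q\|p_z)$ is concave and vanishes at the interior point $p_z$. So, for some vector $\zeta$,
\[
0\le\ell'(q)\le\KL(q\|p_z)+\langle\zeta,q-p_z\rangle\qquad\text{for all }q.
\]
The divergence is of second order near $p_z$, which forces the linear term to vanish. Thus $\ell'(q)\le\min_z\KL(q\|p_z)$. Applying \eqref{eq:letter} to $L'$ gives
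\[
\Delta'(M,W)\le\tau+\sum_i\E\,\ell'(q_i).
\]
This is at most the left side of \eqref{eq:split}, and hence at most $c\,\Delta(M)$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
(a) Let $X$ be a fair bit, let $S$ be $X$ plus Bernoulli$(a)$ noise, and let $d=0$. Put $\rho=1-2a$, $x_0=1-2D$ and
\[
\beta=\frac{\operatorname{artanh}x_0}{\rho\operatorname{artanh}(\rho x_0)}>\rho^{-2}>1.
\]
The objective with this single weight is admissible. Parametrize posteriors by $x=1-2q(1)$. Then $F$ is even, and
\[
F'(x)=\operatorname{artanh}x-\beta\rho\operatorname{artanh}(\rho x)=\sum_{j\ge1}\frac{1-\beta\rho^{2j}}{2j-1}\,x^{2j-1}.
\]
Let $j_0\ge2$ be the first index with a nonnegative coefficient. Every term of $F'(x)/x^{2j_0-1}$ is nondecreasing on $(0,1)$, and the first term has positive derivative. So $x_0$ is the only zero of $F'$ in $(0,1)$, and $F''(x_0)>0$. The binary symmetric test channel with crossover probability $D$ is therefore optimal and nondegenerate, with constant $\Lambda$.

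Take $X^n$ independent of $Y^n$, and let $M=X^n\oplus Y^n$. Then $M$ is independent of $Y^n$, $H(X^n|M)=nh_b(D)$, and $\Delta(M)\le\beta\varepsilon$. The divergence in \eqref{eq:codeword} equals
\[
I(X^n;W|M)+\big(\E\,d_H(X^n,\hat Z^n)-nD\big)\log\frac{1-D}D.
\]
Set $\hat Y^n=M\oplus\hat Z^n$. Then $d_H(Y^n,\hat Y^n)=d_H(X^n,\hat Z^n)$ and $I(Y^n;\hat Y^n)\le I(X^n;W|M)$. Both bounds follow from \eqref{eq:codeword}.

(b) Restrict the alphabet to the support of $p$, and take $d=0$. The objective is admissible, and $L^*=0$. Let $\mu$ be the law of $Y^n$. For small $\theta>0$, there is a two-valued encoder whose posterior is $\mu$ with probability $\theta$ and $(p^{\otimes n}-\theta\mu)/(1-\theta)$ otherwise. For fixed $n$, its redundancy is $\theta\varepsilon+O(\theta^2)$. Its cut information is at least $\theta\,\E_A\,I(Y_A;Y_B)$. Applying Theorem~\ref{thm:main} and letting $\theta\to0$ gives $\E_A\,I(Y_A;Y_B)\le\kappa\varepsilon$. Theorem~\ref{thm:cut}, with constant $M$, proves the claim with $c=5\kappa$. \qed

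\end{document}
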